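# Maximum Edge-Disjoint Paths with Congestion 2: Polylogarithmic Dependence on the Genus

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the unweighted maximum edge-disjoint path problem (MEDP) in undirected graphs with edge capacities at least 2. Séguin-Charbonneau and Shepherd proved that the flow relaxation has a constant integrality gap on planar graphs. For genus $g$, Chekuri, Naves and Shepherd obtained a gap of $O(g\log^2(g+1))$, with congestion 3. We show that congestion 2 suffices for a gap that is polylogarithmic in $g$, independently of the numbers of nodes and demands. More generally, the gap is polylogarithmic in the largest number of node-disjoint nonplanar subgraphs. This is best possible up to the exponent. The rounding runs in expected polynomial time, needs no embedding, and uses the planar theorem as a subroutine. Its main ingredient routes well-linked instances in $K_h$-minor-free graphs with a loss that is only polylogarithmic in $h$. The same method gives a gap polylogarithmic in $q$ in any graph whose demands are covered by $q$ nodes.

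*Keywords—* Network flows, edge-disjoint paths, genus, graph minors, cut-matching game

## 1. Introduction

An instance of MEDP consists of an undirected graph $G=(V,E)$, integer edge capacities $c(e)$, and *demands* $s_1t_1,\dots,s_kt_k$, possibly with repetitions. We call the $s_i$ *sources*, the $t_i$ *sinks*, and both *terminals*. The task is to join as many demands as possible by paths, with at most $c(e)$ paths through each edge $e$. If $\mathcal P_i$ is the set of $s_i$–$t_i$ paths, the flow relaxation is

$$
\max\sum_i x_i\quad\text{s.t.}\quad x_i=\sum_{P\in\mathcal P_i}f(P)\le 1,\qquad \sum_{P\ni e}f(P)\le c(e),\qquad f\ge 0. \tag{1}
$$

With unit capacities, (1) has integrality gap $\Omega(\sqrt{|V|})$ even in planar graphs [12]. One therefore allows *congestion*, that is, a constant factor violation of the capacities. For planar graphs, Chekuri, Khanna and Shepherd [6] obtained a constant gap with congestion 4. Séguin-Charbonneau and Shepherd [20] lowered the congestion to the optimal value 2. For arbitrary graphs, Chuzhoy and Li [10] obtained a gap polylogarithmic in $k$ with congestion 2.

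Chekuri, Naves and Shepherd [7] studied the range between these two results. For genus $g\ge1$ they proved a gap of $O(g\log^2(g+1))$ with congestion 3, without a polytime algorithm. They also conjectured a constant gap with congestion 2 for each proper minor-closed class. Our concern is how fast such a constant must grow as we move away from the plane.

Let $p(G)$ be the largest number of node-disjoint nonplanar subgraphs of $G$; see [19] for the structure of graphs in which it is bounded. Thus $p(G)=0$ exactly when $G$ is planar. Euler genus is additive over components [18], so $p(G)\le g+a$ if deleting $a$ nodes leaves a graph of Euler genus $g$. Our main result is the following.

**Theorem 1.1.** *If all edge capacities are at least 2, then (1) has integrality gap $O(\log^{90}(p(G)+2))$. Moreover, an expected polytime algorithm converts a fractional solution of value $F$ into a feasible integral solution of value $\Omega(F/\log^{90}(p(G)+2))$.*

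All hidden constants in this paper are absolute, and logarithms are to base 2. The case $p(G)=0$ is the theorem of [20], which we use and do not reprove. Compared with [7], the dependence on the genus improves exponentially and the congestion becomes optimal. The proof also gives a second bound.

**Theorem 1.2.** *Let $G$ be any graph with edge capacities at least 2, and suppose we are given $q$ nodes that include an end of every demand. Then Theorem 1.1 holds with $q$ in place of $p(G)$.*

This replaces $k$ by $q\le k$ in the theorem of [10]. In particular, the gap for integer multiflow with $q$ commodities and capacities at least 2 is polylogarithmic in $q$, however large the flow.

We have not optimized the exponent. It cannot go below $1/3$ in either theorem, since Andrews et al. [2] give instances with gap $(\log|V|)^{1/3-o(1)}$ at congestion 2.

We now outline the proof. Suppose capacities are 1 and demand $i$ has a weight $y_i\in[0,1]$, which we place at both $s_i$ and $t_i$. A cut is *sparse* if it has fewer edges than the weight on its lighter side. An instance with no sparse cut is *well-linked* [5]. Most of our work goes into the next statement.

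**Theorem 1.3.** *Let $G$ have unit capacities and let $h\ge3$. Suppose that $G$ has no $K_h$ minor, or that the sources occupy at most $h$ nodes. Then an expected polytime algorithm finds either a sparse cut or a congestion 2 routing of $\Omega(\sum_i y_i/\log^{89}h)$ demands.*

Given this, we split along sparse cuts until each part is planar or has been routed. We charge each cut to the side on which $p$ has halved, as [7] does for the genus (Section 4).

Theorem 1.3 follows the plan of [8], [10]: build many connected subgraphs that all visit a common list of clusters, and use one cluster for each round of a cut-matching game [14]. In [8], [10] both steps lose factors of $\log k$. Section 2 carries out the first step with a loss depending only on the number of rounds.

The main new idea, in Section 3, is that $O(\log h)$ rounds are enough. We play two games. The first forces many of the subgraphs to meet a $1/\mathrm{poly}(h)$ fraction of the others. These intersections then do all but $O(\log h)$ bits of the mixing in the second game.

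## 2. Strand Systems

In Sections 2 and 3, graphs have unit capacities and may have parallel edges. We write $e(A,B)$ for the number of edges between $A$ and $B$, and $d(A)$ for the number leaving $A$.

A *token* sits at a node and has a weight in $(0,1]$, which is 1 unless we say otherwise. Several tokens may share a node. A set of tokens is *$\beta$-linked* in a graph if every bipartition $(A,B)$ of its nodes has $e(A,B)$ at least $\beta$ times the token weight on the lighter side.

We will select some demands and move their terminals to new pendant leaves. This affects neither routings nor the absence of a $K_h$ minor. In the resulting graph, a *strand system* of *width* $n$ and *depth* $\nu$ consists of $n$ connected subgraphs, called *strands*, and disjoint connected node sets $C_0,\dots,C_\nu$, called *open clusters*. We require the following.

- **(S1)** Every edge lies in at most two strands. An edge inside an open cluster lies in at most one.
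- **(S2)** Each strand contains exactly one source and one sink, and no terminal lies in two strands. At least $n/2$ demands have both terminals in strands.
- **(S3)** Each strand has a specified node in each $C_j$, its *port*. The $n$ ports in $C_j$, viewed as tokens, are $0.99$-linked in $G[C_j]$.
- **(S4)** Each strand has a connected subgraph, its *trunk*, which contains all its ports and no other node of $C_0$.

**Theorem 2.1 (Strand Systems).** *Consider a well-linked instance with $Y=\sum_i y_i$, and let $\nu\ge1$. Either $\Omega(Y/\nu^{84})$ demands can be routed with congestion 2, or there is a strand system of depth $\nu$ and width $\Omega(Y/\nu^{84})$.*

A strand system is a variant of the good crossbar of [10]. The random partition below comes from [8], the use of splitting-off and low-degree trees from [10], and the case distinction between a long path and many leaves from [3]. Related systems with no logarithmic loss are known to exist in bounded-degree graphs [9]. We give a full construction because we need both an algorithm and a bound free of $\log k$. Running time is discussed in Section 3.5.

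### 2.1. Grouping Tokens

We start with the standard grouping technique.

**Lemma 2.1 ([4]).** *Let a connected graph carry tokens of total weight at least $r\ge1$. In polytime, the tokens can be partitioned into groups of weight in $[r,3r]$ that are spanned by edge-disjoint trees. If the graph is itself a tree, these trees can be chosen to cover it.*

**Lemma 2.2.** *Suppose the tokens in Lemma 2.1 are $\beta$-linked. Choose at most $j$ from each group and give them weight 1. The chosen tokens are $\frac{\beta r}{j(1+\beta r)}$-linked.*

*Proof:* Take a cut with $e$ edges and at least $x$ chosen tokens on each side. It cuts at most $e$ trees, so each side contains at least $x/j-e$ whole groups. Hence $e\ge\beta r(x/j-e)$. ∎

**Lemma 2.3.** *Let $P,P'$ be sets of $x$ tokens each, taken from a $\beta$-linked set of unit tokens, where $\beta\le1$. Then at least $\beta x$ edge-disjoint paths join distinct tokens of $P$ to distinct tokens of $P'$.*

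*Proof:* Common tokens get trivial paths, so assume $P\cap P'=\emptyset$. In the associated flow problem, a cut $(A,B)$ has capacity $e(A,B)+|P\cap B|+|P'\cap A|$. Since $e(A,B)\ge\beta\min\{|P\cap A|,|P'\cap B|\}$, this is at least $\beta x$. ∎

### 2.2. Reducing to Unit Terminals

All terminals of positive weight lie in one component, and we discard the other components. We may assume that $Y/\nu^{84}$ exceeds a large constant, since otherwise routing one demand is enough. Consequently, all quantities rounded down in this section are positive.

Apply Lemma 2.1 with $r=1$ to the weighted terminals. Repeatedly select a demand and discard all others that have a terminal in one of its groups. Each step removes weight at most 6. From now on $k\ge Y/6$ is the number of selected demands. By Lemma 2.2, their $2k$ terminals are $1/4$-linked.

Move these terminals to new leaves, and let $V^\circ$ be the original node set. For $U\subseteq V^\circ$, let $x(U)$ count the leaves attached to $U$, and put $d^\circ(U)=d(U)-x(U)$. Then

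$$
d^\circ(U)\ge\tfrac14\min\{x(U),\,2k-x(U)\}. \tag{2}
$$

In particular, $d^\circ(U)\ge d(U)/5$ if $x(U)\le k$. Define $\rho(C)=\min\{d(U):C\subseteq U\subseteq V^\circ\}$, and set

$$
z=12\nu+6,\qquad \ell=2z^6,\qquad w=\Big\lfloor\frac{k}{64\ell^3}\Big\rfloor,\qquad \alpha=\frac1{200\ell^2}.
$$

A set of demands *reaches* $C$ if its sources have edge-disjoint paths to $C$ and, separately, so do its sinks.

**Lemma 2.4.** *If $\rho(C)\ge w$, then some set of at least $w/25$ demands reaches $C$. If $C'$ is disjoint from $C$ and also $\rho(C')\ge w$, then at least $w/5$ edge-disjoint paths join $C$ to $C'$.*

*Proof:* Let $X$ be a set of at most $w$ terminals. Consider a cut separating $X$ from $C$, and let $U$ be the part of $V^\circ$ on the side of $C$. If $x(U)\le k$, then $d^\circ(U)\ge w/5$. Otherwise, by (2), $d^\circ(U)$ is at least a quarter of the number of terminals of $X$ not attached to $U$, while the other terminals of $X$ have their pendant edges cut. So at least $|X|/5$ terminals of $X$ have edge-disjoint paths to $C$. Apply this to $w$ sources, and then to the sinks of the successful sources.

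For the second claim, any bipartition of $V^\circ$ separating $C$ from $C'$ has a side $U$ with $x(U)\le k$. This side has $d^\circ(U)\ge d(U)/5\ge w/5$. ∎

If some node $v$ has $\rho(\{v\})\ge w$, we route $w/25$ demands through $v$ with congestion 2, and Theorem 2.1 holds. So assume there is no such node.

### 2.3. Finding Clusters

For $A\subseteq C\subseteq V^\circ$, let $b(A)$ count the edges from $A$ to nodes outside $C$. A bipartition $(A,B)$ of $C$ is a *weak split* if

$$
e(A,B)<\alpha\min\{b(A),\,b(B),\,w\}.
$$

A *cluster* is a set $C$ with $\rho(C)\ge w$ and no weak split. Since $G$ is connected, every cluster induces a connected subgraph.

**Lemma 2.5.** *There are $\ell$ disjoint clusters.*

*Proof:* Call $U$ *small* if $d(U)<w$. The *cost* of a partition is the sum of $d(P)$ over its parts. We need two observations.

*Uncrossing.* If every part of a partition of $V^\circ$ has $\rho<w$, then all parts can be made small without raising the cost. Take a part $C$ that is not small, and a set $U$ attaining $\rho(C)$. Replace $C$ by $U$, and every other part $P$ by $P\setminus U$. We have
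$$d(P\setminus U)+d(U\setminus P)\le d(P)+d(U),$$
and $d(U\setminus P)\ge d(U)$ because $C\subseteq U\setminus P$. Thus $d(P\setminus U)\le d(P)$. All parts still have $\rho<w$, and fewer fail to be small.

*Splitting is cheap.* Start from one set $U$ and repeatedly apply weak splits to sets that are not small. We claim the cost never exceeds $(1+16\alpha)d(U)$. Give a set $C$ the potential $d(C)$ if it is small, and $d(C)+16\alpha(d(C)-w/2)$ otherwise. A weak split $(A,B)$ with $e=e(A,B)$ changes the total potential by

- $2e+32\alpha e-8\alpha w$, if neither side is small;
- $2e-16\alpha(b(A)-e)$, if only $A$ is small;
- at most $2e-8\alpha w$, if both are small.

None of these is positive, which proves the claim.

Now uncross the partition of $V^\circ$ into single nodes. Given a partition into small parts, let $m$ count the edges between different parts. By (2) we have $k\le4m$, and the cost is at most $10m$.

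Assign each part independently and uniformly to one of $\ell$ classes, with unions $U_1,\dots,U_\ell$. Let $m_i$ count the edges between different parts of class $i$. Its mean is $m/\ell^2$. Each edge shares a part with at most $2w$ edges, so its variance is at most $2mw/\ell^2$. By Chebyshev's inequality, the probability that some $m_i$ is below $m/(2\ell^2)$ is at most $8w\ell^3/m\le1/2$. Fix an assignment in which this does not happen.

For each $i$, start from the single set $U_i$ and apply weak splits to sets with $\rho\ge w$ for as long as possible. If a set with $\rho\ge w$ remains in every $U_i$, we have our clusters.

Otherwise, take an $i$ for which none remains, and replace the old parts in $U_i$ by the new sets. The old parts cost $d(U_i)+2m_i$. The new sets cost at most
$$d(U_i)+160\alpha m<d(U_i)+2m_i.$$
Uncross and repeat. The cost is an integer and decreases each time, so the process ends. ∎

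### 2.4. From Clusters to Skeletons

A *skeleton* of *width* $u$ consists of $u$ demands and a tree. The nodes of the tree are some of the clusters and two extra leaves $\mathbf s,\mathbf t$. Each tree edge has a *bundle* of $u$ paths of $G$. For an edge between clusters, the paths join those clusters. For the edge at $\mathbf s$ (at $\mathbf t$), they join the $u$ sources (sinks), one each, to the adjacent cluster. No path has an internal node in a cluster of the skeleton, and the bundles together use every edge at most twice.

Place a token, again called a port, at each end of a bundle path that lies in a cluster. An edge leaving a cluster accounts for at most two ports. Hence

$$
\text{if a cluster } C \text{ has at most } w \text{ ports, they are } \tfrac\alpha2\text{-linked in } G[C]. \tag{3}
$$

We use Mader's theorem [17]: if a node $v$ has positive even degree and is incident with no bridge, then some pair of edges at $v$ can be split off without changing the edge-connectivity between any two other nodes.

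**Lemma 2.6.** *Let a subgraph $H$ contain between 2 and $\ell$ disjoint clusters, any two joined by at least $\lambda$ edge-disjoint paths in $H$. Suppose that $u\le\lambda/4$ demands reach one of them in $H$. Then there is a $(\lambda/2)$-edge-connected multigraph $Z$ on these clusters, with $\deg_Z(C)\le2d_H(C)$, such that every spanning tree of $Z$ extends to a skeleton of width $\lfloor u/\ell^2\rfloor$.*

*Proof:* Contract the clusters and double every edge of $H$. Add a root, joined by a single edge to each of the $2u$ terminals. There are $2u$ edge-disjoint paths from the root to one cluster.

Split off completely every node other than the clusters, these terminals and the root. Mader's theorem applies throughout, because deleting the root leaves a graph with even degrees, which has no bridges.

The final graph still has $2u$ edge-disjoint paths from the root to a cluster. Stop each at the first cluster it meets. This attaches every terminal to a cluster without using any edge between two clusters. At least $u/\ell^2$ demands are attached to the same ordered pair of clusters.

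Now delete the root and the terminals. Every remaining cut has at least $2\lambda-4u\ge\lambda$ edges. Also delete each parallel class with fewer than $u/\ell^2$ edges. This removes at most $u/2$ edges, and $Z$ is what remains. Undoing the splittings turns the attachments and the edges of $Z$ into edge-disjoint trails of the doubled graph. Shortcutting these gives the bundles. ∎

**Lemma 2.7.** *There is a skeleton of maximum degree 3 that has at least $z/3$ clusters, and whose width is $\Omega(k/\ell^{11})$ and at most $w/3$.*

*Proof:* Lemmas 2.4–2.6 give a skeleton on all $\ell$ clusters, of width $u=\lfloor w/(25\ell^2)\rfloor$. Statement (3) applies to all its clusters. We first find a skeleton that contains a subtree of maximum degree 3 with at least $z$ clusters. If the present one has a path through $z$ clusters, we are done with this step. Otherwise at least $\ell/z-1\ge z^5$ of its clusters are leaves, and we build a new skeleton on these. Call the other clusters *inner*.

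*Linking the leaves.* Let $K$ be the union of the bundles and the subgraphs induced by the inner clusters, where each edge entering a leaf cluster now ends at a new pendant node. The ports of the leaf clusters, moved to these nodes, and the $2u$ terminals are the tokens of $K$. We claim that they are $\frac{\alpha}{2\ell}$-linked.

Take a cut of $K$ with $e$ edges and $x\le\ell u$ tokens on its lighter side. For each inner cluster, fix a side holding at least half its ports, its *majority side*. Call a bundle path *bad* if it contains a cut edge, or ends in an inner cluster on the minority side. By (3), at most $2e/\alpha$ paths are bad. If fewer than $u$ are bad, then every bundle has a path that is not. All inner clusters then have the same majority side, and each token on the other side ends its own bad path. Hence $2e/\alpha\ge\min\{u,x\}\ge x/\ell$, as claimed.

*Bounding the degrees.* Group the tokens of $K$ with $r=2\ell/\alpha$, and put
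$$u'=\Big\lfloor \frac{u}{3r(\ell+3)}\Big\rfloor=\Omega(k/\ell^9).$$
Greedily choose $u'$ demands, and $u'$ ports of each leaf cluster, so that each choice avoids the groups touched by earlier choices. This is possible because the touched groups hold fewer than $u$ tokens. By Lemma 2.2, the chosen tokens are $1/4$-linked.

Form $H$ from $K$ by restoring the leaf clusters, attached only through the edges of their chosen ports. Then $d_H(C)\le u'$ for each leaf cluster $C$, and any two are joined by at least $u'/4$ edge-disjoint paths. A quarter of the chosen sources have edge-disjoint paths to a fixed leaf cluster, and so do a quarter of their sinks. Thus $\lfloor u'/16\rfloor$ demands reach it.

Apply Lemma 2.6 to $H$ and the leaf clusters. The graph $Z$ is $(u'/8)$-edge-connected and has degrees at most $2u'$. So deleting a nonempty set $W$ of nodes leaves at most $16|W|$ components.

Win [21] proved that a connected graph has a spanning tree of maximum degree at most $d$, where $d\ge3$, if deleting any $W$ leaves at most $(d-2)|W|+2$ components. The algorithm of [11] finds a spanning tree whose maximum degree is within one of optimal. We therefore get a spanning tree of $Z$ of maximum degree at most 19, and a skeleton of width $\Omega(k/\ell^{11})$.

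A rooted tree with $N$ nodes and maximum degree at most 19 contains a binary subtree, with the same root, of size at least $N^{1/5}$. Indeed, recurse on the two largest child subtrees, of sizes $N_1\ge N_2\ge0$, and note that
$$(1+N_1^{1/5}+N_2^{1/5})^5\ge1+N_1+31N_2\ge N.$$
This gives the desired subtree with at least $z$ clusters.

*Adding the terminals.* Add to this subtree the skeleton path from $\mathbf s$ to it. If a node gets degree 4, delete the smallest of its three old branches. Then add the path from $\mathbf t$. If a node gets degree 4, delete the smaller of its two old branches that avoid $\mathbf s$. At least $z/3$ clusters remain. ∎

### 2.5. Analysis

*Proof of Theorem 2.1:* Take the skeleton of Lemma 2.7, and let $u$ be its width. In each cluster, group the ports with $r=200\ell/\alpha$. By (3) and Lemma 2.2, ports from distinct groups are $(1-\frac1{100\ell})$-linked.

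Put $n_0=\lfloor u/(19r)\rfloor=\Omega(k/\ell^{14})$. Greedily choose $n_0$ demands together with their paths at $\mathbf s$ and $\mathbf t$, and then $n_0$ paths from every other bundle. Each choice must avoid the groups touched by earlier choices. A candidate has two ports, and at most $3n_0$ groups are touched in each cluster. So at most $18rn_0<u$ candidates are excluded. Two chosen ports can share a group only if they come from the source and sink of one demand.

In each cluster, call one incident bundle *central*, avoiding those at $\mathbf s$ and $\mathbf t$. Use Lemma 2.3 to join the chosen ports of each other incident bundle to those of the central one. In a cluster of degree $j$, this uses each edge at most $j-1$ times.

We now have at most $\ell$ matchings, which connect the bundles in the pattern of a tree. Each misses at most $n_0/(100\ell)$ paths on either side. Following them outward from $\mathbf s$ gives $n\ge0.99n_0$ connected subgraphs, each containing one path from every bundle. These are the strands. At least $0.98n_0$ demands have both terminals in strands, which gives (S2).

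At least half the clusters, and hence at least $2\nu+1$, have degree at most 2. Let $C_0$ be one of them. Some component of the skeleton minus $C_0$ contains $\nu$ others, which we take as $C_1,\dots,C_\nu$. The trunk of a strand is its portion in this component and in the bundle leading to $C_0$. Use the ports of that bundle in $C_0$, and those of any one incident bundle in each other $C_j$. Then (S1), (S3) and (S4) hold. Finally, $\ell=O(\nu^6)$ gives $n=\Omega(Y/\nu^{84})$. ∎

## 3. The Algorithm for Well-Linked Instances

### 3.1. Overview

We now prove Theorem 1.3. Set

$$
Q=h^{c},\qquad \tau=\lfloor10\log(2Q^3)\rfloor+1,\qquad \gamma=\frac1{3200\tau},
$$

where the absolute integer constant $c$ is large enough that $Q\ge32h^3\tau^2/\gamma^2$ for all $h\ge3$. Thus $\tau=O(\log h)$.

Apply Theorem 2.1 with $\nu=2\tau+2$. We may suppose it gives a strand system, of width $n=\Omega(Y/\tau^{84})$. We will route $\Omega(n/\tau^5)$ demands. If $n<2/\gamma$, one demand is enough, so assume otherwise.

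Let $D=\lceil n/Q^3\rceil$. A strand is *crowded* if it shares a node with at least $D$ strands, counting itself. Phase 1 enlarges the strands until $\gamma n$ of them are crowded. Phase 2 routes demands through the crowded strands.

Over both phases, each open cluster receives at most one new family of edge-disjoint paths. By (S1), the strands and these paths together have congestion 2.

### 3.2. A Short Cut-Matching Game

Both phases use the following game. There is a set $R$ of *players* and a set $\Sigma$ of *states*. Each player $r$ has a set $N(r)$ of at least $\Delta$ states. We assume

$$
|\Sigma|\le2Q^3\Delta,\qquad\text{and}\qquad \sum_{r:\,\omega\in N(r)}\frac1{|N(r)|}\le3\quad\text{for all }\omega\in\Sigma. \tag{4}
$$

Round $j$ produces a matching $M_j$ on $R$. It starts from a *separation*, which is a colouring of the players and states in red, blue and black such that:

- at most $|R|/(200\tau)$ players and states are black in total;
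- at least $|R|/4$ players are red, and at least $|R|/4$ are blue;
- no edge of $M_1,\dots,M_{j-1}$, and no pair $(r,\omega)$ with $\omega\in N(r)$, joins red to blue.

From the separation we select disjoint sets $A,B\subseteq R$ of equal size at least $|R|/5$. The round is *completed* by any matching $M_j$ with at least $|R|/10$ edges between $A$ and $B$.

**Lemma 3.1.** *The sets $A,B$ can be selected in polytime so that fewer than $\tau$ rounds can be completed.*

*Proof:* We use the entropy potential of [13]. Each player holds a distribution $\mu_r$, initially uniform on $N(r)$. After a round, each matched pair replaces its two distributions by their average.

At the start of round $j\le\tau$, $\mu_r$ is the distribution of the end of the following walk from $r$. For $i=j-1,\dots,1$, cross the edge of $M_i$ at the current player, if there is one, with probability $1/2$. Then move from the current player $r'$ to a uniform state of $N(r')$.

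Start one walk from every player. At each of the $j$ times before the last move, the expected number of walks at any player is 1. By (4), the expected number ending at any state is at most $3\le\tau$. So at most $|R|/200$ walks meet black, in expectation. Hence at most $|R|/20$ players have a walk that meets black with probability above $0.1$.

Choose $A$ among the other red players and $B$ among the other blue players. The red states have $\mu_r$-measure at least $0.9$ for $r\in A$, and at most $0.1$ for $r\in B$.

Averaging two such distributions raises the sum of their entropies by twice the mutual information between a fair choice of one of them and a sample from it. The sample identifies the choice with error probability at most $0.1$. By Fano's inequality, the gain is at least $2(1-H_2(0.1))>1$, where $H_2$ is binary entropy.

Each round thus raises the total entropy by at least $|R|/10$. The total starts at $|R|\log\Delta$ or more, and never exceeds $|R|\log|\Sigma|$. Since $10\log(2Q^3)<\tau$, round $\tau$ cannot be completed. ∎

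Our players will be strands. To complete a round, we take an unused open cluster among $C_1,\dots,C_\nu$ and apply Lemma 2.3 to the ports of $A$ and $B$. We call the resulting paths *connectors*.

To construct separations we use the following *balancing fact*. Numbers that are each at most $2|R|/3$, and sum to at least $0.99|R|$, can be divided into two sets with sums at least $0.3|R|$. Indeed, take them in decreasing order until the sum first reaches $0.3|R|$.

### 3.3. Phase 1: Crowding the Strands

Connected subgraphs of a minor-free graph admit a small separator if few pairs of them intersect; see Lee [15]. That principle motivates this phase. Our argument uses only sampling and the following classical result.

**Theorem 3.1 ([1]).** *Given $h$ and a graph with $N$ nodes and nonnegative node weights, a polytime algorithm finds either a $K_h$ minor or a set of at most $h^{3/2}\sqrt N$ nodes whose deletion leaves no component with more than two thirds of the total weight.*

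**Lemma 3.2.** *Using $C_0$ and at most $\tau$ other open clusters, the strands can be enlarged so that at least $\gamma n$ are crowded.*

If $D=1$, every strand is crowded. So assume $n>Q^3$, whence $D\le2n/Q^3$. If the source leaves hang from at most $h$ nodes, then every strand contains one of these nodes, and at most $hD\le n/2$ strands are not crowded. It remains to treat the case that $G$ has no $K_h$ minor.

*3.3.1. Tying strands together:* There is a path $L$ in $G[C_0]$ whose deletion leaves no component with more than $n/2$ ports. To find it, start anywhere and keep extending into the component with more than $n/2$ ports. That component is always adjacent to the last node of the path.

Let $A\subseteq C_0$ be disjoint from $L$. Applying (S3) to each component of $G[A]$ shows that $e(A,C_0\setminus A)$ is at least $0.99$ times the number of ports in $A$. So at least $0.99n$ ports have edge-disjoint paths to $L$ in $G[C_0]$.

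Stop these paths at their first node of $L$, and add them to their trunks and strands. Each such trunk meets $L$ in exactly one node, its *foot*.

Let $\sigma=\lceil n/Q\rceil\le2n/Q$. Walk along $L$ and cut it into node-disjoint subpaths, called *ties*, ending each as soon as it holds at least $\sigma$ feet. Ignore the remainder. The ties hold at least $0.99n-\sigma\ge n/2$ feet.

If a tie has at least $2\sigma$ feet, then more than half of them, and more than $\sigma\ge D$, are at its last node. Those strands are crowded. So we are done if such ties hold at least $n/4$ feet. Otherwise we ignore these ties as well.

Let $R$ consist of the strands with feet on the remaining ties. Then $|R|\ge n/4$, there are at most $Q$ ties, and each has between $\sigma$ and $2\sigma$ feet. Let $\Sigma$ be a copy of $R$, and let $N(r)$ consist of the strands on the same tie as $r$. Condition (4) holds with $\Delta=\sigma$.

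In each round, add every connector to the trunk and strand at one of its ends. Matched trunks then intersect, and every trunk in $R$ still meets $L$ only at its foot.

*3.3.2. Finding a separation:* Suppose that fewer than $\gamma n$ strands are crowded at the start of a round $j\le\tau$. Call an edge of an earlier matching *clean* if neither end is crowded. Two clean edges *conflict* if a trunk of one meets a trunk of the other. There are at most $\tau n/2$ clean edges, and each conflicts with at most $2D\tau$ others.

Sample each clean edge independently with probability $\theta=2Q/(\gamma n)\le1$. The expected number of conflicting pairs in the sample is at most

$$
\theta^2\tau^2nD\le\frac{8\tau^2}{\gamma^2Q}\le\frac14 .
$$

There are at most $3^Q$ colourings of the ties. Consider those for which at least $\gamma n$ clean edges join a red tie to a blue tie. The probability that the sample misses all these edges for some such colouring is at most $3^Qe^{-2Q}\le1/4$. So with probability at least $1/2$, the sample has no conflict and contains a red–blue edge for every such colouring. Fix such a sample.

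The sampled edges define a graph on the ties, and this graph is a minor of $G$. Indeed, the two trunks of a sampled edge contain a path between their feet with no internal node on $L$, and these paths are pairwise disjoint.

Apply Theorem 3.1 to this minor, weighting each tie by its number of feet. Colour the deleted ties black. They hold at most
$$2\sigma h^{3/2}\sqrt Q\le 4nh^{3/2}/\sqrt Q\le\gamma n$$
feet. By the balancing fact, colour the remaining components red and blue so that each colour has at least $0.3|R|$ feet. No sampled edge joins red to blue, so fewer than $\gamma n$ clean edges do.

Give every player and state the colour of its tie. Then blacken the crowded players and one end of each clean red–blue edge. At most $4\gamma n\le|R|/(200\tau)$ players and states are black, and we have a separation.

By Lemma 3.1, this cannot happen in each of $\tau$ rounds. So at some point at least $\gamma n$ strands are crowded, which proves Lemma 3.2. ∎

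### 3.4. Phase 2 and the Overall Routing

*3.4.1. Setting up the second game:* Choose $a=\lfloor\gamma n/2\rfloor$ demands with both terminals in strands, and two disjoint sets of $a$ crowded strands. In one unused open cluster, apply Lemma 2.3 to join the strands of the sources to the first set. In another, join the strands of the sinks to the second set. Add each path to the strand of its terminal.

At least $0.98a$ demands have both terminals joined, and we keep only these. Each kept terminal now has its own crowded strand, which meets the strand containing that terminal. These crowded strands form the new player set $R$. Its size $m$ satisfies $\gamma n/4\le m\le\gamma n$.

Replace every strand by a spanning tree. Each player $r$ picks $D$ strands that meet it, and places a *mark* on each at a common node. Use Lemma 2.1 to cut every strand with at least $D$ marks into subtrees holding between $D$ and $3D$ marks each. Leave the other strands whole.

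We call the resulting trees *pieces*, and take them as the states. There are at most $n+m\le2n$ of them. Let $N(r)$ be the $D$ pieces holding the marks of $r$. Then (4) holds with $\Delta=D$.

Connectors from this game count as further pieces, but not as states. There are always at most $2n+\tau m/2\le3n$ pieces, and every edge of $G$ lies in at most two. Let $\Pi$ be the graph on the pieces in which two are adjacent if they share a node.

A player *owns* the pieces of its strand and the connectors of its matching edges. These form a connected set in $\Pi$, and each piece has at most two owners. Put

$$
\varepsilon=\frac{m}{2400\,\tau n}=\Theta(\tau^{-2}),\qquad \Lambda=3+2\log_{1+\varepsilon}\frac{3Q^3}{\varepsilon}=O(\tau^3).
$$

*3.4.2. Greedy routing:* Begin each round with all pieces unused and no demand routed. Look for a path of at most $\Lambda$ unused pieces in $\Pi$ that leads from a piece containing the source of an unrouted demand to one containing its sink. Route the demand within the union of these pieces, and declare them used. Repeat for as long as possible.

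The routing has congestion 2, since no piece is used twice. If at least $\varepsilon n$ pieces are used, we have routed at least $\varepsilon n/\Lambda=\Omega(n/\tau^5)$ demands, and we stop.

**Lemma 3.3.** *If fewer than $\varepsilon n$ pieces are used, we can find a separation.*

*Proof:* We grow balls, as in [16]. Let $X$ initially be the set of used pieces, and delete it from $\Pi$. While some remaining piece has a closed neighbourhood of size at least $\varepsilon D$, let $B_i$ be the ball of radius $i$ around it in the remaining graph. Take the least $i\ge1$ with $|B_{i+1}|\le(1+\varepsilon)|B_i|$. Make $B_i$ a *class*, add $B_{i+1}\setminus B_i$ to $X$, and delete $B_{i+1}$.

The pieces left at the end form one last class $Z$. No edge of $\Pi$ joins two classes, and $|X|\le4\varepsilon n$. For each ball we have $(1+\varepsilon)^{i-1}\varepsilon D\le3n$, so any two of its pieces are joined by a path of at most $2i+1\le\Lambda$ unused pieces.

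Colour black the states in $X$ and the players that own a piece of $X$. These number at most $12\varepsilon n=m/(200\tau)$. Every other player $r$ has all its pieces in one class, and each state of $N(r)$ is in that class or in $X$. Matched players that are not black share a connector, and so lie in the same class. By the balancing fact, it suffices to show that no class has more than $2m/3$ players.

Consider a ball, and a demand with both its players in the ball. If the strands of its two terminals had no piece in $X$, they would lie in the ball too. The demand would then be unrouted, and the greedy procedure could have continued. So one of these strands has a piece in $X$. As each strand contains two terminals, at most $2|X|$ demands have both players in the ball. The ball therefore has at most $m/2+8\varepsilon n\le2m/3$ players.

Now consider the players in $Z$. Each has $D$ marks, held by pieces in $X\cup Z$. The pieces in $X$ hold at most $12\varepsilon nD$ marks. A mark of $r$ on a piece $\omega\in Z$ gives a pair $(\omega',\omega)$, where $\omega'\in Z$ is a piece of the strand $r$ containing the marked node. Distinct marks give distinct pairs, and $\omega$ lies in the closed neighbourhood of $\omega'$. There are thus at most $2n\cdot\varepsilon D$ such marks. So $Z$ has at most $14\varepsilon n\le2m/3$ players. ∎

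By Lemma 3.1, the greedy routing succeeds within $\tau$ rounds. In all we have used $C_0$ and at most $2\tau+2$ other open clusters. We have routed $\Omega(n/\tau^5)=\Omega(Y/\log^{89}h)$ demands.

### 3.5. Running Time

Two properties used above are hard to test: that the instance has no sparse cut, and that a cluster has no weak split. As in [10], we do not test them. In Lemma 2.5, once every $U_i$ contains a current set with $\rho\ge w$, we treat these sets as clusters and continue.

The two properties are used only to give lower bounds on cuts that the algorithm can compute. These are the cuts defined by connected components, those defined by the parts in Lemma 2.5, and the minimum cuts in our maximum flow computations.

In each case, the proof applies the two properties to bipartitions obtained directly from that cut. Lemmas 2.2–2.4 use the cut itself. Lemma 2.7 uses its restrictions to the inner clusters. Section 3.3.1 uses the components of one side. So if a promised bound fails, checking these bipartitions yields either a sparse cut or a weak split.

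In the first case we output the cut. In the second we perform the split and resume the procedure of Lemma 2.5 from that point. There are at most $|V|$ splits between two decreases in the cost of the partition, and the cost is $O(|E|)$. Hence there are polynomially many restarts.

The pairs in Mader's theorem can be found by maximum flow computations. Each of the two random steps succeeds with probability at least $1/2$. We check their outcomes, namely the bounds on the $m_i$ and the validity of the separation, and repeat them as needed. The expected running time is therefore polynomial, which completes the proof of Theorem 1.3. ∎

## 4. A Congestion 2 Algorithm for General Instances

We now combine Theorem 1.3 with the planar result.

**Theorem 4.1 ([20]).** *In a planar graph, a fractional solution to (1) of value $F$ can be converted in polytime into an integral congestion 2 solution of value $\Omega(F)$.*

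### 4.1. Reducing to Unit Capacities

Let $k$ again be the number of all demands. Replace each edge $e$ by $\min\{\lfloor c(e)/2\rfloor,k\}$ parallel unit edges. Since $c(e)\ge2$, a third of the given flow is feasible in the new graph. Conversely, a congestion 2 routing in the new graph respects the original capacities. The parameter $p(G)$ is unchanged.

### 4.2. Splitting Along Sparse Cuts

*Proof of Theorems 1.1 and 1.2:* For an induced subgraph $H$, let $\varphi(H)=p(H)$ in the case of Theorem 1.1. For Theorem 1.2, name the terminals so that every source is one of the $q$ given nodes, and let $\varphi(H)$ count the given nodes in $H$. In both cases, splitting the nodes of $H$ between $H_1$ and $H_2$ gives
$$\varphi(H_1)+\varphi(H_2)\le\varphi(H).$$

Suppose for now that we know an integer $b\ge\max\{\varphi(G),1\}$. Let $j$ be its number of binary digits, and put $h=5(b+1)$. A $K_h$ minor would give $b+1$ disjoint nonplanar subgraphs. So in either case Theorem 1.3 applies to every induced subgraph.

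We process subgraphs $H$ recursively, starting from $G$. Keep only the flow paths contained in $H$. Let $x_i^H$ be their value for demand $i$, and let $F_H=\sum_i x_i^H$.

If $H$ is planar, apply Theorem 4.1. If $F_H=0$, do nothing. These two cases include all $H$ with $\varphi(H)=0$. Otherwise apply Theorem 1.3 with $y_i=x_i^H/(4j)$. If it returns a routing, keep it. If it returns a sparse cut, recurse on both sides.

Consider such a cut. Let $F_1,F_2$ be the flow within its two sides, and let $F_0$ be the flow that is lost. By sparsity,
$$F_0\le\frac{2F_i+2F_0}{4j},\qquad\text{and so}\qquad F_0\le \frac{F_i}{j}\qquad(i=1,2).$$

Put $\eta=1/(1+1/j)$. Let $l(H)$ be the number of binary digits of $\varphi(H)$, with $l(H)=0$ if $\varphi(H)=0$. We claim that the final subgraphs inside $H$ retain flow at least $\eta^{l(H)}F_H$.

This is clear if $H$ is not split. Otherwise one side, say the first, has $\varphi(H_1)\le\varphi(H)/2$, and hence $l(H_1)\le l(H)-1$. By induction, the flow retained is at least

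$$
\eta^{l(H)-1}F_1+\eta^{l(H)}F_2=\eta^{l(H)}\Big(F_1+\frac{F_1}{j}+F_2\Big)\ge\eta^{l(H)}F_H .
$$

Since $l(G)\le j$ and $\eta^j\ge1/e$, the final subgraphs retain flow $\Omega(F)$. They are disjoint, and in each we route $\Omega(F_H/(j\log^{89}h))$ demands with congestion 2. The total is $\Omega(F/\log^{90}(b+2))$.

For Theorem 1.2, take $b=q$. For Theorem 1.1, try $b=1,2,4,\dots$ up to $|V|$ and return the best routing. A run is abandoned if Theorem 3.1 finds a $K_h$ minor. The first value $b\ge p(G)$ is at most $2p(G)+1$, and its run gives the stated bound. ∎

## 5. Conclusions

With congestion 2, the constant gap for planar MEDP degrades only polylogarithmically with the genus and the number of apex nodes. The exponent 90 is far from the lower bound of $1/3$, and most of the loss occurs in Section 2.

Theorem 1.3 suggests that the gap may be polylogarithmic in $h$ for all $K_h$-minor-free graphs. We have proved this only for well-linked instances. The obstacle is the charging in Section 4, since a $K_h$-minor-free graph can contain arbitrarily many disjoint nonplanar subgraphs. Our arguments also do not address weighted demands.
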